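# How Deep Must the Ground-Truth Be for Ranking?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In top-k learning to rank, assessors order only the best few documents of each query. The usual theory takes this labeling depth $m$ to equal the evaluation depth $k$, and on arbitrary lists nothing can be guaranteed below the labeled positions. In this paper, we ask how far below the labels one can learn when each list is a random sample of the query's candidates. First, we prove an inequality, tight within a factor of two, that bounds the top-$k$ error of any scoring function by its top-$m$ error. Second, for linear ranking with $d$ features and $N$ queries, we determine the minimax risk up to absolute constants for every labeling depth, evaluation depth, list length, pool size and rate of corrupted labels. On long lists of independent documents with clean labels, the optimal top-$k$ error for fixed $k>m$ is of order $(d/N)\ln^{k-m}(N/d)$, so each unlabeled position costs one logarithm. For NDCG with a deep cutoff, top-$m$ ground-truth becomes as good as full-order ground-truth at the sharp threshold $m\approx0.3734\ln(N/d)$.

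**Keywords:** Learning to Rank, Top-k, Labeling Depth, Minimax Risk

## 1. INTRODUCTION

A ranking function is learned from queries whose documents have been judged by assessors, and complete orderings are expensive to collect. Top-k learning to rank [16, 19] lowers this cost by recording only the beginning of each ordering.

Lan, Niu, Guo and Cheng [13] asked whether such ground-truth is sufficient. In their experiments the measure is fixed, the labeling depth varies, and performance soon reaches a plateau. Their theory, however, compares the loss at depth $k$ with NDCG at the same depth $k$. It does not describe the curve before the plateau, or where the plateau begins. They also remark that minimizing a truncated loss does not seem to control the rest of the list.

We therefore separate the labeling depth $m$ from the evaluation depth $k$, and ask: *how well can the top $k$ be learned from top-$m$ ground-truth?*

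For arbitrary lists and $m<k$, the answer is that it cannot be learned. A feature may matter only below position $m$, and then no label reveals its weight. The situation changes when a list is a random sample from a larger pool. A document at position $k$ would have been labeled had a few better documents not been drawn, so an error deep in one list is also an error at the top of another.

To measure this effect, we introduce a random variable called the *head count*. We show that its distribution bounds the top-$k$ error of every scoring function in terms of the top-$m$ error (Theorem 1). We then show that the same distribution gives the minimax risk of linear ranking, for both top-$k$ error and NDCG (Theorems 2 and 3). No margin condition or assumption on the feature distribution is needed.

For long lists of independent documents with clean labels, there are three main consequences.

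(1) For fixed $m<k$, the optimal top-$k$ error is of order $(d/N)\ln^{k-m}(N/d)$.

(2) Knowing only the best document of each query suffices to learn the first $(1-o(1))\ln(N/d)$ positions, and this is optimal.

(3) For NDCG with a deep cutoff, top-1 labels give error $(d/N)^{1/2+o(1)}$. The exponent grows with $m$ and reaches the full-order value 1 at $m\approx0.3734\ln(N/d)$.

Section 2 reviews earlier work and Section 3 describes the algorithms. Section 4 contains the analysis, and Section 5 concludes.

## 2. BACKGROUNDS

In this section, we review the theory of top-k learning to rank and related work on shallow feedback.

### 2.1 Top-k Learning to Rank

Xia et al. [19] studied the consistency of listwise methods for the top-$k$ 0-1 loss. Niu et al. [16] developed labeling, ranking and evaluation methods for top-$k$ ground-truth. Building on [5], Lan et al. [13] bounded $1-\mathrm{NDCG}@k$ by scaled top-$k$ losses. For linear rankers with clean labels and $m\ge k$, an error of about $d/N$ follows from sample compression, as in multiclass learning [7]. In all of these results, the labels reach every evaluated position.

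More recently, Pu et al. [17] compared a measure at two cutoffs. They found that regret transfers from the larger cutoff to the smaller one, while zero regret at the smaller cutoff leaves positive worst-case regret at the larger one. We give a tight transfer in this second direction for sampled lists.

### 2.2 Learning from Shallow Feedback

Other work ranks one fixed set of items under a random utility model, using winners or top-$m$ lists of adaptively chosen subsets [18] or winners of random subsets [15]. When the whole set is always shown, Alovisetti et al. [1] prove that winner-only feedback costs the inverse of the smallest winning probability. In our problem every query may bring new documents, and the bounds involve neither utility gaps nor winning probabilities.

Online ranking with top-$k$ feedback [3] is a different model, since it reveals the relevance of the documents that the *learner* puts first.

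Our question can also be viewed as one of covariate shift, where target error is bounded by a function of source error [10]. We borrow from that area the device of setting aside the region where a density ratio is large.

## 3. RANKING ALGORITHMS

A list has $n$ documents, written $x_{(1)},\dots,x_{(n)}$ in ground-truth order. Its top-$m$ ground-truth names $x_{(1)},\dots,x_{(m)}$ in order. Throughout, $1\le m,k\le n-1$, and $m=n-1$ is the full-order setting.

### 3.1 Loss Functions in Top-m Setting

The pairwise losses and the ListMLE loss of a scoring function $f$ are [13, 19]

$$L^p=\sum_{j\le m}\sum_{l>j}\phi\big(f(x_{(j)})-f(x_{(l)})\big),\qquad L^l=\sum_{j\le m}\log_2\sum_{l\ge j}e^{f(x_{(l)})-f(x_{(j)})}.\tag{1}$$

Here $\phi$ is the hinge, exponential or logistic loss of Ranking SVM, RankBoost or RankNet, scaled so that $\phi(0)=1$.

### 3.2 Trimmed Ranking SVM

Let documents be vectors in $\mathbb R^d$. For a labeled list $z$, let $C(z)$ be the set of $w$ such that $w^T(x-x')\ge1$ whenever the label places $x$ above $x'$. Labeled documents count as placed above all unlabeled ones.

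Given training lists $z_1,\dots,z_N$, call an index set $T$ *feasible* if $\bigcap_{i\in T}C(z_i)$ is nonempty. Let $w(T)$ be the point of least norm in this intersection, with $w(\emptyset)=0$.

**Alg. 1: Trimmed Ranking SVM**

1. Find a feasible set $A\subseteq\{1,\dots,N\}$ of maximum size.
2. Output $\hat f(x)=\hat w^Tx$, where $\hat w=w(A)$.

On separable data this is hard-margin Ranking SVM in top-$m$ setting, a convex quadratic program. With corrupted labels, we do not claim that the first step is efficient.

## 4. THEORETICAL ANALYSIS

We first formalize the problem. We then relate errors at different depths through the head count, and use that relationship to find the minimax risk.

### 4.1 Problem Formalization

**Lists.** Fix a pool size $M\in\{n,n+1,\dots,\infty\}$. Queries are drawn from an arbitrary distribution.

- For finite $M$, a query has a pool of $M$ documents. Its list is a uniform sample of $n$ of them, without replacement.
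- For $M=\infty$, a query has its own distribution on documents. Its list consists of $n$ independent draws, as in two-layer sampling [4].

The case $M=n$ allows arbitrary lists. The case $M=\infty$ is contained in every finite case, since one can draw a pool independently and then subsample it. The ground-truth orders documents by a function $g$, almost surely without ties.

**Errors.** A scoring function $f$ *errs at position $j$* if $f(x_{(j)})\le f(x_{(l)})$ for some $l>j$. Let $J$ be the first such position, with $J=n$ if there is none. The top-$k$ error is

$$E_k(f)=P(J\le k).$$

**Measures.** If a predicted ranking puts $x_{(j)}$ at position $r_j$, then

$$\mathrm{NDCG}=\frac1Z\sum_jG_jD_{r_j},\qquad Z=\sum_jG_jD_j,$$

with position-based gains $G_j=2^{n-j}-1$ and discounts $D_r=1/\log(1+r)$. Following [13], NDCG@$k$ sets $G_j=0$ for $j>k$.

To treat several measures together, we say that a loss $\ell\ge0$ has *profile* $\delta_1\ge\dots\ge\delta_n=0$ if:

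- **(P1)** $\ell\le2\delta_j$ whenever the first $j-1$ predicted positions are correct;
- **(P2)** $\ell\ge\delta_j/4$ whenever one of the true top $j$ documents is placed at a position at least $(n+j)/2$.

**LEMMA 1.** *The top-$k$ 0-1 loss has profile $\delta_j=I_{\{j\le k\}}$. The loss $1-\mathrm{NDCG}@k$ has profile $\delta_j=G_j(D_j-D_n)/Z$.*

PROOF. The first claim holds because $(n+j)/2>j$ for $j<n$.

For the second, note that $G_{j+1}\le G_j/2$. If the first $j-1$ positions are correct, then $Z\ell\le(D_j-D_n)\sum_{l\ge j}G_l\le2Z\delta_j$. This is (P1). Next, with $G_{n+1}=0$,

$$Z\ell=\sum_{a=1}^n(G_a-G_{a+1})\sum_{l\le a}(D_l-D_{r_l}),$$

and every inner sum is nonnegative. Under the condition of (P2), the term $a=j$ is at least $\frac12G_j(D_j-D_c)$, where $c=\lceil(n+j)/2\rceil$. Since $D$ is decreasing and convex, $D_c\le(D_j+D_n)/2$, which gives (P2). □

The same proof covers the convention that truncates the discounts instead of the gains, provided $k\le n/2$, because then $D_c=0$.

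**Minimax risk.** For the learning problem, let $g(x)=w_*^Tx$ with $w_*\in\mathbb R^d$ unknown. The learner receives $N$ independent, identically distributed lists with top-$m$ labels. A label is wrong with probability at most $\eta$, and the corruption may depend on the list in any way. The learner outputs any rule, possibly randomized, for ordering a new list. Define

$$R_m(\ell)=\inf_{\text{learners}}\ \sup\ \mathbb E\,\ell.$$

The loss is measured against the true order of the new list. The supremum is over $w_*$, the query distribution and the corruption.

### 4.2 Theoretical Results

#### 4.2.1 Head Count

Fix $t\in[0,1]$. For finite $M$, round $tM$ at random to an integer $S\in\{\lfloor tM\rfloor,\lceil tM\rceil\}$ with mean $tM$. Call the best $S$ documents of the pool its *head*, and the others its *tail*. The *head count* $K_t$ is the number of head documents in the list. For $M=\infty$, let $K_t\sim\mathrm{Bin}(n,t)$. Put

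$$\pi_j(t)=P(K_t=j-1),\qquad B_k(t)=P(K_t<k)=\sum_{j\le k}\pi_j(t).$$

These quantities do not depend on the documents. As $t$ goes from 0 to 1, $B_m(t)$ falls continuously from 1 to 0.

For the next two lemmas, fix a finite pool and number its documents $1,\dots,M$ in ground-truth order. Let $U_1<\dots<U_n$ be the list, and define

$$p_j(u)=P(U_j=u)=\binom{u-1}{j-1}\binom{M-u}{n-j}\Big/\binom Mn,\qquad a_j(u)=P(J=j\mid U_j=u).$$

We set $a_j(u)=0$ when $p_j(u)=0$.

The first lemma moves an error from position $j$ into the labeled positions. It uses nested sublists so that a list with several errors is counted only once. A union bound would lose a factor of $m$.

**LEMMA 2.** *For any $f$ and $m<j\le n-1$,*

$$\sum_u a_j(u)\sum_{i\le m}p_i(u)\le E_m(f).$$

PROOF. Give the documents of the list independent uniform priorities. For $i\le m$, let $X_i$ be the sublist consisting of $U_1,\dots,U_i$ and the $n-j$ documents of highest priority among $U_{i+1},\dots,U_n$.

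If $i<i'$, then $X_i\subseteq X_{i'}$. Indeed, a document selected by priority for $X_i$ is either one of $U_1,\dots,U_{i'}$, or is selected again from a smaller set of competitors.

Let $F_i$ be the event that the first error of $f$ on $X_i$ is at position $i$. On $F_i$, there is an error at position $i$ in every later $X_{i'}$ and in the whole list. Hence $F_1,\dots,F_m$ are disjoint subsets of $\{J\le m\}$.

It remains to show that $P(F_i\mid U_i=u)\ge a_j(u)$ whenever $p_i(u)p_j(u)>0$. Given $U_j=u$, the list consists of $u$, a uniform $(j-1)$-subset of $\{1,\dots,u-1\}$, and an independent uniform $(n-j)$-subset of $\{u+1,\dots,M\}$. Delete $j-i$ of the documents above $u$ at random. The result has the law of $X_i$ given $U_i=u$.

If the first error was at document $u$ before the deletion, it is still there afterwards. Deletion creates no error, and every document below $u$ is kept. This proves the claim. Multiplying by $p_i(u)$ and summing over $i$ and $u$ gives the lemma. □

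**LEMMA 3.** *If $i\le j\le n$ and $u\le\lceil tM\rceil$, then $p_j(u)\pi_i(t)\le p_i(u)\pi_j(t)$.*

PROOF. The inequality is linear in $\pi$, so we may condition on $S=s$, where $s\ge u-1$. If $s=M$, both sides vanish. Otherwise,

$$\pi_j=\binom s{j-1}\binom{M-s}{n-j+1}\Big/\binom Mn=\frac{M-s}{n-j+1}\,p_j(s+1).$$

For nonnegative integers $a\le b$ and $\alpha\le\beta$, we have $\binom a\beta\binom b\alpha\le\binom a\alpha\binom b\beta$. Apply this with $(a,b,\alpha,\beta)$ equal to $(u-1,s,i-1,j-1)$ and to $(M-s-1,M-u,n-j,n-i)$. The product of the two inequalities is

$$p_j(u)p_i(s+1)\le p_i(u)p_j(s+1).$$

Since $1/(n-i+1)\le1/(n-j+1)$, the lemma follows. □

#### 4.2.2 Head Count: Upper Bound of Deeper Errors

We can now compare errors at two depths. Neither $f$ nor $g$ needs to be linear.

**THEOREM 1.** *For every pool size, query distribution and scoring function $f$, every $k\ge m$, and every $t$ with $B_m(t)>0$,*

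$$E_k(f)\le B_k(t)\left(1+\frac{E_m(f)}{B_m(t)}\right).\tag{2}$$

*In particular, $E_m(f)\le B_m(t)$ implies $E_k(f)\le2B_k(t)$.*

PROOF. First let $M$ be finite. Eq. (2) is affine in the errors, so it suffices to prove it for a fixed pool. For $m<j\le k$, sum Lemma 3 over $i\le m$ and apply Lemma 2:

$$P(J=j,\ U_j\le\lceil tM\rceil)=\sum_{u\le\lceil tM\rceil}a_j(u)p_j(u)\le\frac{\pi_j}{B_m}\sum_ua_j(u)\sum_{i\le m}p_i(u)\le\frac{\pi_j}{B_m}E_m.$$

If $J\le k$, then either $J\le m$, or one of these events occurs, or $U_k>\lceil tM\rceil$. The last event implies $K_t<k$. Therefore

$$E_k\le E_m+\frac{B_k-B_m}{B_m}E_m+B_k,$$

which is Eq. (2).

For independent documents, Eq. (2) holds with the head count of every finite $M$. These converge in law to $\mathrm{Bin}(n,t)$ as $M\to\infty$, which proves the remaining case. □

The bound $2B_k(t)$ is tight within the factor 2. Let $f$ order the head correctly and put the tail below it in reverse order. Then $J=\min\{K_t+1,n\}$, so $E_j(f)=B_j(t)$ for all $j\le n-1$.

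#### 4.2.3 Head Count: Upper Bound of Minimax Risk

For $\varepsilon\in(0,1)$, choose $t$ with $B_m(t)=\varepsilon$. For a loss with profile $\delta$, define

$$\Phi_m(\varepsilon)=\delta_1\varepsilon+\sum_{j=m+1}^{n-1}\delta_j\pi_j(t)=\sum_{j=1}^{n-1}(\delta_j-\delta_{j+1})B_{\max\{j,m\}}(t).\tag{3}$$

We will show that this is the minimax risk up to absolute constants.

By (P1), $\ell\le2\delta_J=2\sum_{j<n}(\delta_j-\delta_{j+1})I_{\{J\le j\}}$. Using $E_j\le E_m$ for $j\le m$ and Theorem 1 for $j>m$, we obtain, for every $f$,

$$\mathbb E\,\ell(f)\le2\left(1+\frac{E_m(f)}\varepsilon\right)\Phi_m(\varepsilon).\tag{4}$$

It remains to bound the error of Alg. 1 at the labeled depth. The following bound is of the sampling-and-discarding type [2]. We give a short proof by random subsampling, in the manner of Clarkson and Shor [6].

**LEMMA 4.** *Alg. 1 satisfies $\mathbb E\,E_m(\hat f)\le4d/N+7\eta$.*

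PROOF. Let $V(w)=P(w\notin C(z))$ for a new, possibly corrupted, training list $z$. Then $E_m(\hat f)\le V(\hat w)+\eta$.

Let $\nu$ be the number of wrong training labels, so $\mathbb E\nu\le\eta N$. A large multiple of $w_*$ satisfies the constraints of all correct labels. Hence $N-|A|\le\nu$.

By the KKT conditions, $\hat w$ is a nonnegative combination of active constraint vectors. By Carathéodory's theorem for cones, at most $d$ of them are needed. Let $A_0\subseteq A$ index lists that supply them, with $|A_0|\le d$. The same KKT conditions show that $w(T)=\hat w$ whenever $A_0\subseteq T\subseteq A$.

For feasible $T$, let $v(T)$ count the $i\notin T$ with $w(T)\notin C(z_i)$, and put

$$Y(T)=2^{-v(T)}\big(1-V(w(T))/2\big)^{-(N-|T|)}.$$

Put $Y(T)=0$ for infeasible $T$. Conditioning on the lists in $T$ shows that $\mathbb EY(T)\le1$ for each fixed $T$. So the average $\bar Y$ over all $2^N$ sets satisfies $\mathbb E\bar Y\le1$.

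Write $V=V(\hat w)$ and $\kappa=(1-V/2)^{-1}$, so that $\kappa\ge(1+\kappa)/2\ge\sqrt\kappa\ge e^{V/4}$. Keep only the sets $A_0\subseteq T\subseteq A$, for which $v(T)\le\nu$. This gives

$$\bar Y\ge2^{-N-\nu}\kappa^{N-|A|}(1+\kappa)^{|A|-|A_0|}\ge2^{-d-2\nu}\Big(\frac{1+\kappa}2\Big)^{N-|A_0|}\ge2^{-d-2\nu}e^{(NV-d)/4}.$$

Jensen's inequality now yields $\mathbb EV\le(1+4\ln2)d/N+(8\ln2)\eta$. Adding $\eta$ proves the lemma. □

**THEOREM 2.** *Let $N\ge d$, $0\le\eta<1$ and $\varepsilon=\max\{\eta,d/(8N)\}$. For every loss with a profile, Alg. 1 has expected loss at most $80\,\Phi_m(\varepsilon)$.*

PROOF. Lemma 4 gives $\mathbb E\,E_m(\hat f)\le39\varepsilon$. Average Eq. (4) over the training data. □

Alg. 1 does not use $M$, $\eta$, $k$ or the loss, so one ranker attains all these bounds at once.

#### 4.2.4 Head Count: Lower Bound of Minimax Risk

We next show that no learner does better. The proof adapts two classical devices: rarely observed blocks [8], and corruption that makes different targets indistinguishable [11].

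**THEOREM 3.** *Under the conditions of Theorem 2, if $d\ge3$, then $R_m(\ell)\ge\Phi_m(\varepsilon)/128$.*

PROOF. First, we construct two query distributions. Let $b=\lfloor(d-1)/2\rfloor\ge d/4$, and work in $\mathbb R\times(\mathbb R^2)^b\subseteq\mathbb R^d$. Take $w_*=(1,\theta_1,\dots,\theta_b)$, where the $\theta_c$ are independent uniform unit vectors. It suffices to bound the risk averaged over $w_*$.

Each query picks a block $c\in\{1,\dots,b\}$ uniformly. A head document has first coordinate uniform on $[2,3]$ and is zero elsewhere. A tail document is a uniform unit vector in the $c$-th plane. All these features are drawn independently. Head documents outrank tail documents, and there are almost surely no ties. Let $K$ be the number of head documents in a list.

1. In the first distribution, the pool has $S$ head documents and $M-S$ tail documents. If $M=\infty$, each document is a head document with probability $t$. Thus $K$ has the law of $K_t$.
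2. In the second distribution, a query has only tail documents with probability $\varepsilon$, and only head documents otherwise.

In both, $P(K<m)=\varepsilon$. When $K\ge m$, the top-$m$ label does not depend on the $\theta_c$.

Second, we show that the direction needed at test time is often unobserved. Suppose $\varepsilon=d/(8N)$. Use clean labels, and call the test list *fresh* if no training list of its block has $K<m$. Given the test list, this has probability at least $1-N\varepsilon/b\ge1/2$.

Suppose instead that $\varepsilon=\eta$. Compute every training label with a fixed unit vector in place of each $\theta_c$. A label can then be wrong only if $K<m$, so this corruption is allowed. In this case call every test list fresh.

In either case, for a fresh test list of block $c$, the vector $\theta_c$ is uniform given the training data and the test features.

Third, we bound the loss on a fresh test list with $K=j-1$, where $j\le n-1$. The list has $h=n-j+1\ge2$ tail documents, independent and uniform on a circle. Normalize the circle to length 1. Given the features, tail document $i$ is the best one with probability $\omega_i$, equal to half the sum of its two adjacent arcs. That sum has second moment $6/(h(h+1))$, so

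$$\mathbb E\sum_i\omega_i^2=\frac3{2(h+1)}.$$

Consider the $\lfloor h/2\rfloor$ tail documents that the learner ranks highest. By the Cauchy–Schwarz and Jensen inequalities, they include the best tail document with probability at most

$$\sqrt{\frac h2\cdot\frac3{2(h+1)}}<\frac{\sqrt3}2<\frac78.$$

Suppose they do not include it. The true top $j$ consists of the $j-1$ head documents and the best tail document. Whichever of these is placed last has position at least $j+\lfloor h/2\rfloor\ge(n+j)/2$. By (P2), the loss is at least $\delta_j/4$.

Combining these steps, the risk is at least $\frac1{64}\sum_{j<n}\delta_jP(K=j-1)$. The first distribution gives at least $\frac1{64}\sum_{j=m+1}^{n-1}\delta_j\pi_j(t)$, and the second gives $\delta_1\varepsilon/64$. The larger of the two is at least $\Phi_m(\varepsilon)/128$. □

### 4.3 Results Analysis

Write $\asymp$ for equality up to absolute constants. For $N\ge d\ge3$, Theorems 2 and 3 say that

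$$R_m(\ell)\asymp\Phi_m(\varepsilon),\qquad\varepsilon=\max\{\eta,d/(8N)\},$$

uniformly in all parameters. In the full-order setting this equals $\delta_1\varepsilon$. The sum over $j>m$ in Eq. (3) is therefore the price of truncating the labels. We now evaluate it, writing $\lambda=\ln(1/\varepsilon)$. With clean labels, $\lambda=\ln(N/d)+O(1)$.

#### 4.3.1 Top-k Error

For the top-$k$ 0-1 loss, Eq. (3) gives $R_m\asymp B_{\max\{k,m\}}(t)$. If $m\ge k$, this is $\varepsilon$, as in the full-order setting. The shallower depths behave as follows.

**COROLLARY 1.** *Fix $m<k$, and let $\varepsilon$ be sufficiently small. The minimax top-$k$ 0-1 loss is:*

*(1) $\Theta(1)$, if $M=n$;*

*(2) $\Theta(\varepsilon\lambda^{k-m})$, if $M=\infty$ and $n\ge\lambda$;*

*(3) $\Theta(\varepsilon\lambda^{k-m})$, if $M=\lceil n/p\rceil$ for a fixed $p\in(0,1)$ and $n$ is large enough given $\varepsilon$;*

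*(4) $\Theta(\varepsilon^{(n-k+1)/(n-m+1)})$, if $M=\infty$ and $n$ is fixed.*

*The constants depend only on the fixed parameters.*

PROOF. (1) Here $K_t=S\in\{m-1,m\}$, so $B_k(t)=1$.

(2) Put $v=nt/(1-t)$. For $j\le k$,

$$B_j(t)=(1+v/n)^{-n}\sum_{i<j}\binom ni(v/n)^i=(1+v/n)^{-n}\,\Theta\big((1+v)^{j-1}\big).$$

Since $B_m\ge e^{-v}$, we have $v\ge\lambda$. At $v=3\lambda$, the condition $n\ge\lambda$ gives $(1+v/n)^n\ge4^\lambda$, so $B_m=O(4^{-\lambda}\lambda^{m-1})<\varepsilon$. Hence $\lambda\le v\le3\lambda$ and $B_k/B_m=\Theta(\lambda^{k-m})$.

(3) Given $S=s$, the head count tends in law to $\mathrm{Bin}(s,p)$ as $n\to\infty$. For $j\le k\le s$, we have $P(\mathrm{Bin}(s,p)<j)=\Theta(s^{j-1}(1-p)^s)$. Consecutive values of $s$ change this by a bounded factor, so rounding affects only constants. Thus $tM=\Theta(\lambda)$ and $B_k/B_m=\Theta(\lambda^{k-m})$.

(4) As $t\to1$, $B_j(t)=\Theta((1-t)^{n-j+1})$. □

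By parts (1) and (3), the impossibility for arbitrary lists is fragile. Once any fixed fraction of a large pool is withheld at random, each unlabeled position costs only one logarithm.

The general formula also shows how far top-1 labels reach. Let $M=\infty$, $m=1$, $\lambda\to\infty$ and $n/\lambda\to\infty$. Then $(1-t)^n=\varepsilon$ gives $nt\sim\lambda$. For any fixed $c>0$, Chebyshev's inequality gives $B_k(t)\to0$ if $k\le(1-c)\lambda$, and $B_k(t)\to1$ if $k\ge(1+c)\lambda$. So the number of learnable positions is $(1+o(1))\lambda$.

#### 4.3.2 NDCG

For NDCG, deep positions are harder to learn but carry less gain. The balance between these effects determines where the plateau begins.

For $\alpha\ge0$ and $\beta>0$, let $H(\alpha,\beta)=\beta-\alpha-\alpha\ln(\beta/\alpha)$, with $H(0,\beta)=\beta$. Let $\tau(\mu)$ be the root $\tau>\mu$ of $H(\mu,\tau)=1$. Let $\mu_*\approx0.3734$ be the root in $(0,1)$ of

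$$\mu\ln(2e/\mu)=1.$$

**COROLLARY 2.** *Let $M=\infty$, $\lambda\to\infty$, $n/\lambda\to\infty$, $k\ge\lambda$ and $m/\lambda\to\mu\in[0,\infty)$. For the loss $1-\mathrm{NDCG}@k$:*

*(1) if $\mu>\mu_*$, then $R_m\asymp\varepsilon$, as with full-order ground-truth;*

*(2) if $\mu<\mu_*$, then $R_m=\varepsilon^{\tau(\mu)/2+o(1)}$, where $1\le\tau(\mu)<2$.*

PROOF. If $i/\lambda\to\alpha$ and $nt/\lambda\to\beta>0$, Stirling's formula gives

$$P(K_t=i)=\varepsilon^{H(\alpha,\beta)+o(1)}.\tag{5}$$

For $\beta>\mu$, the last term of $B_m(t)$ is eventually the largest, so $B_m(t)=\varepsilon^{H(\mu,\beta)+o(1)}$. The function $H(\mu,\cdot)$ is strictly increasing on $(\mu,\infty)$, and $B_m$ is decreasing. Hence $B_m(t)=\varepsilon$ forces $nt/\lambda\to\tau=\tau(\mu)$.

We have $\tau\ge1$ because $H(\mu,\tau)\le\tau$. Also, $H(\mu,2)=2-\mu\ln(2e/\mu)$ decreases on $[0,2]$ and equals 1 at $\mu_*$. So $\tau<2$ for $\mu<\mu_*$, and $\tau>2$ for $\mu>\mu_*$.

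By Lemma 1 and $G_1D_1\le Z\le2G_1D_1$, we have $\delta_1\asymp1$ and $\delta_j\le2^{1-j}$. Therefore

$$\sum_{j>m}\delta_j\pi_j\le\mathbb E\,2^{-K_t}=(1-t/2)^n\le\varepsilon^{\tau/2+o(1)}.$$

This proves (1) and the upper bound in (2).

For the lower bound in (2), take $j=\lfloor nt/2\rfloor+1$. Since $\mu<1/2\le\tau/2<1$, eventually $m<j\le k$. From $G_j/G_1\ge2^{-j}$ and $D_j-D_n\ge D_j-D_{j+1}=\varepsilon^{o(1)}$, we get $\delta_j=\varepsilon^{(\tau/2)\ln2+o(1)}$. Eq. (5) gives $\pi_j=\varepsilon^{(\tau/2)(1-\ln2)+o(1)}$. Their product is $\varepsilon^{\tau/2+o(1)}$. □

For comparison, arbitrary lists ($M=n$) have $\Phi_m(\varepsilon)=\delta_1\varepsilon+(1-\varepsilon)\delta_{m+1}$. When $k>m$, the exponent is then $\min\{1,\mu\ln2\}$, and the plateau begins only at $\mu=1/\ln2\approx1.443$.

**Table 1: Exponent of $\varepsilon$ in the minimax NDCG error at depth $m\sim\mu\lambda$**

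| $\mu$ | 0 | 0.1 | 0.2 | 0.3 | 0.3734 | 1.443 |
|---|---|---|---|---|---|---|
| Independent documents | 0.50 | 0.68 | 0.81 | 0.92 | 1 | 1 |
| Arbitrary lists | 0 | 0.07 | 0.14 | 0.21 | 0.26 | 1 |

#### 4.3.3 Loss Functions

Finally, we return to the losses of Section 3.1, with no linearity assumption.

**COROLLARY 3.** *If either loss in Eq. (1) has expectation at most $\varepsilon\in(0,1)$, then $\mathbb E[1-\mathrm{NDCG}@k]\le4\Phi_m(\varepsilon)$ for every $k$.*

PROOF. Each loss is nonnegative and is at least 1 when $J\le m$. Thus $E_m(f)\le\varepsilon$, and Eq. (4) applies. □

This extends the kind of bound in [13], in expectation, to cutoffs below the labeled positions. For $M=\infty$ and fixed $n$, Theorem 1 with $k=n-1$ also shows that the entire order is wrong with probability $O(\varepsilon^{2/(n-m+1)})$. A vanishing top-$m$ loss therefore does force a vanishing full-order error.

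Theorem 1 also applies to stochastic ground-truth. Suppose the ordering follows the Plackett–Luce model with arbitrary scores $g$, as ListMLE assumes.

**COROLLARY 4.** *Let the expected top-1 ListMLE loss of $f$, in natural logarithms, exceed that of $g$ by $\rho\in(0,1/2)$. Choose $t$ with $B_1(t)=\sqrt{2\rho}$. Then the expected $\mathrm{NDCG}@k$ of $f$ is within $4B_k(t)$ of the best possible.*

PROOF. We use the standard shared-clock coupling [9, 12, 14]. Attach an independent standard exponential variable $\xi$ to each document. The orders $y$ and $y'$ given by $g-\ln\xi$ and $f-\ln\xi$ have the Plackett–Luce laws of $g$ and $f$.

On a given list, let $\alpha$ and $\beta$ be their winner distributions, at total variation distance $\Delta$. The two winners agree with probability

$$\sum_i\frac1{\sum_l\max\{\alpha_l/\alpha_i,\beta_l/\beta_i\}}\ge\frac{\sum_i\min\{\alpha_i,\beta_i\}}{\sum_l\max\{\alpha_l,\beta_l\}}=\frac{1-\Delta}{1+\Delta}\ge1-2\Delta.$$

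Since $\rho=\mathbb E\,\mathrm{KL}(\alpha\|\beta)$, Pinsker's and Jensen's inequalities give $2\mathbb E\Delta\le\sqrt{2\rho}$. Regard $\xi$ as part of the document and apply Theorem 1. The top $k$ of $y$ and $y'$ then differ with probability at most $2B_k(t)$.

NDCG@$k$ lies in $[0,1]$ and depends only on the top $k$ of the ground-truth. So replacing $y$ by $y'$ changes the expected value of any ranker by at most $2B_k(t)$.

Sorting by $f$ is optimal for $y'$. Indeed, if $f(x)\ge f(x')$, exchanging their clocks places $x$ at least as high as $x'$ was, so $x$ has at least the expected gain of $x'$. Comparing $f$ with any other ranker through $y'$ proves the claim. □

For fixed $k$ and long lists of independent documents, this regret is $O(\sqrt\rho\,\ln^{k-1}(1/\rho))$ as $\rho\to0$, however large the range of the scores. We do not claim that this last rate is optimal.

## 5. CONCLUSION

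This paper studied how the labeling depth limits what a ranker can learn.

(1) On sampled lists, the top-$m$ error of any scoring function controls its error at every greater depth. The head count gives the worst case within a factor of two.

(2) For linear ranking, the head count gives the minimax top-$k$ error and NDCG error up to absolute constants, and one variant of Ranking SVM attains them. On long lists of independent documents with clean labels, each unlabeled position costs one logarithm. For NDCG with a deep cutoff, the plateau begins at depth $0.3734\ln(N/d)$.

These are worst-case results, and we have not tested how closely they predict the curves measured in [13]. Two questions remain open. One is the minimax excess risk at every depth under Plackett–Luce noise. The other is whether an efficient algorithm attains our rates when labels are corrupted.
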